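# LIMITS OF ROOT-*n* INFERENCE IN PROPORTIONAL HAZARDS MODELS WITH CONTINUOUS MARKS AND SCHEDULED VISITS

Claude

*Autonomous unpublished manuscript*

Sun, Gilbert and McKeague [*Ann. Statist.* **37** (2009) 394–426] estimate cumulative mark-specific vaccine efficacy at the rate $n^{-1/2}$, using exact failure times and no smoothness of the baseline hazard in time beyond continuity. We determine how far exact observation can be relaxed in a two-arm trial that detects infections only at visits. Visit schedules are i.i.d. across subjects and independent of the outcomes. Let $J$ be the expected sum of the reciprocal gaps between a subject's visits. Over bounded classes of models that are smooth in the mark, the best minimax rate among all schedules with $J\le J_0$, for $J_0\ge 8$, is

$$n^{-1/2}+n^{-3/7}J_0^{-2/7}+(nJ_0)^{-5/12}.$$

The root-$n$ rate therefore requires $J$ of order at least $n^{1/4}$. It takes about $n^{1/2}$ visits on a fixed grid, $n^{1/8}$ visits in evenly spread random windows, or three visits if two of them are about $n^{-1/4}$ apart. The same rates govern testing whether efficacy depends on the mark. We also give the rates under Hölder smoothness in time up to order $1/4$, where the loss disappears for suitable random schedules. For a fixed schedule with $J<\infty$, every estimator fails to be root-$n$ consistent outside a meagre set of models.

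*AMS subject classifications.* Primary 62N02, 62C20; secondary 62N03, 62G20.

*Key words and phrases.* Competing risks, interval censoring, minimax lower bound, optimal design, sieve analysis, vaccine trial.

**1. Introduction.** The competing risks regression model of Prentice et al. [15] was carried over to a continuum of causes by Sun, Gilbert and McKeague [18]. In a trial with vaccine indicator $z\in\{0,1\}$, their model for the failure time $T$ and the mark $V\in[0,1]$ is

$$\lambda(t,v|z)=\lambda_0(t,v)\,\theta(v)^z,\qquad \theta(v)=e^{\beta(v)}.\tag{1}$$

Vaccine efficacy against mark $v$ is $\mathrm{VE}(v)=1-\theta(v)$. Its cumulative version is $\mathrm{CV}(v)=\int_a^v \mathrm{VE}(u)\,du$, for $v\in[a,b]\subset(0,1)$. Theorem 4 and Section 2.3 of [18] give root-$n$ estimation of CV. The simultaneous bands of that paper rest on this rate, as do its tests of the hypothesis $H_{20}$ that VE is constant. The baseline must be twice differentiable in the mark, but only continuous in time.

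That theory treats $T$ as exactly observed. In the trial that motivated it, HIV tests were given twice a year, so each infection time is known only up to an interval. Without marks this costs nothing in rate: the hazard ratio is the ratio of the two log survival probabilities at the last visit. We ask what it costs with marks, and how the visits should be placed.

An example shows the difficulty. Suppose that everyone is tested at times $k/K$, $k=1,\dots,K$. Put $g(v)=v-\frac12$ and $\omega=2\pi K$, and let

$$\theta\equiv\tfrac12,\qquad \lambda_0(t,v)=\Lambda\{1-\kappa g(v)\sin\omega t\},\qquad 0<\kappa\le1,\quad 0<\Lambda\le\omega.\tag{2}$$

The total hazard in arm $z$ is the constant $c_z=\Lambda2^{-z}$. Over any interval between consecutive visits,

$$\int \sin(\omega t)e^{-c_zt}\,dt=\frac{\omega c_z}{\omega^2+c_z^2}\int e^{-c_zt}\,dt.$$

The data therefore have exactly the same law as under

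$$\lambda^*(t,v|z)=c_z\{1-p_zg(v)\},\qquad p_z=\frac{\kappa\omega c_z}{\omega^2+c_z^2}.\tag{3}$$

Model (3) is again of the form (1), but its efficacy is strictly decreasing in $v$, because $p_0>p_1$.

Random visit times can restore identification. We show that a statistical version of the example survives for every schedule with $J<\infty$. The total hazard and the mix of marks are made to oscillate together, with random signs. The signs hide the oscillation, while its second-order effect does not depend on them and imitates a change in $\theta$. The resulting lower bound is sharp for every budget on $J$. It is attained by an estimator based on pairwise comparisons between the arms.

Interval-censored times with continuous marks were studied by Hudgens, Maathuis and Gilbert [8], Maathuis and Wellner [12] and Groeneboom, Jongbloed and Witte [5]. Those papers concern the joint distribution of $(T,V)$. Root-$n$ estimation from censored inspections is known for the ordinary Cox model [7], for smooth functionals of subdistribution functions [9] and for regression on subdistributions [13]. Li [11] fits smooth cause-specific hazards by penalized likelihood. The identification problem behind (2) is related to Gilbert's study [4] of the robustness of sieve models, and to the bounds of Xu and Tan [19] for binned Mann–Whitney probabilities. We know of no earlier minimax bound for the regression function in (1) under interval censoring, with or without optimization over schedules.

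Several tools are borrowed. Mixtures over signs and the smoothness threshold $1/4$ come from the theory of nonlinear functionals [1, 2, 17]. The failure of root-$n$ estimation in regular-looking models goes back to Ritov and Bickel [16]. Drift produced by fast oscillation is classical for differential equations [10]. Our estimator uses comparisons of Gehan's type [3] and a twicing kernel [14]. The value of nearly coincident inspections is known from the estimation of a distribution function [6].

Section 2 describes the schedules and the estimator and states the results. Section 3 gauges their practical size, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Mark-specific proportional hazards model with scheduled visits.

2.1. *Visit schedules.* Follow-up is the interval $[0,1]$, and each arm has $n$ independent subjects. Write $S_z(t)$ for the survival function in arm $z$, and $f_z(t,v)=\lambda(t,v|z)S_z(t)$ for the joint density of $(T,V)$.

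A subject has visit times $0=U_0<U_1<\dots<U_N=1$, where $N$ may be random. These are independent of $(T,V)$ and i.i.d. over all subjects. Their law is called the *schedule*. We observe the visit times and whether $T\le1$. If $T\le 1$, we also observe $V$ and the interval $(U_{k-1},U_k]$ containing $T$.

With $G_k=U_k-U_{k-1}$, define

$$J=E\sum_{k=1}^N G_k^{-1},\qquad \mu(A)=E\sum_{k=1}^{N-1}(G_k^{-1}+G_{k+1}^{-1})I(U_k\in A).$$

Then $J\ge EN^2\ge1$ and $\mu([0,1])\le2J$. A bound on $J$ limits both the number of visits and their closeness. A schedule has *intensity at most* $\iota$ if $J\le\iota$ and $\mu(A)\le\iota|A|$ for all Borel sets $A$, where $|A|$ is Lebesgue measure.

Three families will be used.

- *Grid.* Here $U_k=k/K$ for $k=1,\dots,K$.
- *Windows* $(K,\Delta,\eta)$, with $(K+1)\Delta\le1$ and $0<\eta\le\Delta/2$. The visits $U_1,\dots,U_K$ are independent, $U_k$ is uniform on $W_k=[k\Delta-\eta/2,k\Delta+\eta/2]$, and $U_{K+1}=1$. All gaps are at least $\Delta/2$, so $J\le4K/\Delta$.
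- *Close pair*, with $\Delta\le1/16$. The visit $U_1$ is uniform on $[1/8,5/8]$, the gap $U_2-U_1$ is independent of $U_1$ and uniform on $[\Delta,2\Delta]$, and $U_3=1$. The intensity is at most $6/\Delta$. We regard $W_1=[5/16,9/16]$ as a single window, with $K=1$ and $\eta=1/4$. On it $U_2$ has density 2.

2.2. *A pairwise estimator.* For a probability density $w$ on $[0,1]$, put

$$\nu_z(v)=\int w(t)S_{1-z}(t)f_z(t,v)\,dt=\theta(v)^z\int w(t)S_0(t)S_1(t)\lambda_0(t,v)\,dt.$$

Thus $\theta=\nu_1/\nu_0$, and each $\nu_z$ is bilinear in the laws of the two arms.

Consider first the two random schedules. For bounded $\phi$ supported in the windows, define for each subject

$$X(\phi)=\sum_{k=1}^K\Big\{I(T\le U_{k-1})\int_{W_k}\phi+\eta\,\phi(U_k)I(U_{k-1}<T\le U_k)\Big\}\tag{4}$$

under the window schedule, and

$$X(\phi)=\tfrac12\big\{I(T\le U_1)R\phi(U_1)+\phi(U_2)I(U_1<T\le U_2)\big\},\qquad R\phi(u)=\frac1\Delta\int_{u+\Delta}^{u+2\Delta}\phi,\tag{5}$$

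under the close pair. In each case the first term replaces $\phi(U_k)$ by its conditional mean given the previous visit. Consequently

$$E\{X(\phi)\mid T,V\}=\int\phi(t)I(T\le t)\,dt.\tag{6}$$

Let $L$ be a smooth symmetric density supported in $[-1/4,1/4]$. Put $L_\varepsilon=L(\cdot/\varepsilon)/\varepsilon$ and $Q_\varepsilon=2L_\varepsilon-L_\varepsilon*L_\varepsilon$, where $\varepsilon\le\eta/5$. Take $w=K^{-1}\sum_kL_\eta(\cdot-t_k)$, where $t_k$ is the center of $W_k$. Index subjects by arm $z$ and $i\le n$. For $t$ in or near the support of $w$, define

$$\hat S_z(t)=1-\frac1n\sum_iX_{zi}\big(Q_\varepsilon(t-\cdot)\big),$$

and then set

$$Y_{zi}=-X_{zi}\big((w\hat S_{1-z})'\big).$$

For the grid, take $w\equiv1$ and let $\hat S_z$ be the empirical survival function at the visits. Put $Y_{zi}=\frac12\{\hat S_{1-z}(U_{k-1})+\hat S_{1-z}(U_k)\}$ when $U_{k-1}<T_{zi}\le U_k$, and $Y_{zi}=0$ when $T_{zi}>1$.

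In all three cases $Y_{zi}=0$ whenever the mark is unobserved. Set $\hat D_z(B)=n^{-1}\sum_iY_{zi}I(V_{zi}\in B)$. Given a target rate $r$, divide $[0,1]$ into bins $B_j$ of length $h=1/\lceil1/r\rceil$. On $B_j$ let $\hat\theta$ be $\hat D_1(B_j)/\hat D_0(B_j)$, clipped to $[0,2e^M]$, with $M$ as in Condition A below. A zero denominator gives $\hat\theta=0$. Finally,

$$\widehat{\mathrm{CV}}(v)=\int_a^v\{1-\hat\theta(u)\}\,du.\tag{7}$$

2.3. *Minimax results.* Fix $M\ge2$ and $0\le s\le1/4$. Let $\mathcal M_s$ be the class of models (1) satisfying the following.

CONDITION A.

- (A.1) $\beta$ is twice continuously differentiable, and $|\beta|,|\beta'|,|\beta''|\le M$.
- (A.2) $\lambda_0$, $\partial_v\lambda_0$ and $\partial_v^2\lambda_0$ are continuous on $[0,1]^2$ and bounded in absolute value by $M$, and $\lambda_0\ge1/M$.
- (A.3) $|\lambda_0(t,v)-\lambda_0(t',v)|\le M|t-t'|^s$.

For $s=0$, (A.3) adds nothing, and $\mathcal M_0$ is a bounded version of the class in [18]. For a given schedule, the minimax risk is

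$$R_n=\inf_{\widetilde{\mathrm{CV}}}\ \sup_{\mathcal M_s}\ E\sup_{a\le v\le b}|\widetilde{\mathrm{CV}}(v)-\mathrm{CV}(v)|.$$

We measure departure from $H_{20}$ by the seminorm

$$d(\mathrm{CV})=\sup_{a\le v\le b}\Big|\mathrm{CV}(v)-\frac{v-a}{b-a}\mathrm{CV}(b)\Big|.$$

The positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on $M,s,a,b$ and on fixed auxiliary quantities. They do not depend on $n$, $J$, $\iota$, $K$, $\Delta$ or $\eta$. Put

$$\rho_n(J)=n^{-1/2}+(n^3J^2)^{-\frac{1+2s}{7+8s}}+(nJ)^{-\frac{5(1+2s)}{12(1+s)}}.$$

THEOREM 1. *For every $n$ and every schedule with $J<\infty$, there is a model in $\mathcal M_s$ with the following properties. Its baseline is constant in time, its efficacy is strictly decreasing, and $d(\mathrm{CV})\ge c\rho_n(J)$. Every test of $H_{20}$ with level $\alpha$ over $\mathcal M_s$ has power at most $\alpha+1/4$ against it. Moreover, $R_n\ge c\rho_n(J)$.*

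*If the schedule has intensity at most $\iota$, these statements also hold with $\rho_n(J)$ replaced by $n^{-1/2}+(n\iota)^{-(2+4s)/(5+4s)}$.*

The first bound allows atoms, singular visit distributions and any dependence among a subject's visits. It cannot be improved.

THEOREM 2. *Uniformly in $n\ge1$ and $J_0\ge8$,*

$$\inf\{R_n:\ \text{schedules with }J\le J_0\}\asymp\rho_n(J_0).$$

*This order is attained by (7) with a window schedule. In particular, the rate $n^{-1/2}$ is attainable if and only if $J_0$ is at least of order $n^{(1-4s)/(4+8s)}$.*

For $s=0$ there are three regimes:

| Budget | Optimal rate | Attaining schedule, besides the final visit |
|---|---|---|
| $J_0\le n^{1/11}$ | $(nJ_0)^{-5/12}$ | one window, of length about $(nJ_0)^{-1/12}$ |
| $n^{1/11}\le J_0\le n^{1/4}$ | $n^{-3/7}J_0^{-2/7}$ | about $(J_0^{11}/n)^{1/14}$ windows in an initial segment |
| $J_0\ge n^{1/4}$ | $n^{-1/2}$ | about $n^{1/8}$ windows |

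The next theorem treats more conventional schedules, together with the close pair.

THEOREM 3. *The following rates hold, and (7) attains them.*

(i) *For the grid, $R_n\asymp n^{-1/2}+K^{-1-s}$.*

(ii) *For windows with $\Delta=1/(K+1)$, $\eta=\gamma\Delta$, fixed $\gamma\in(0,1/2]$ and $1\le K\le n^{1/2}$,*
$$R_n\asymp n^{-1/2}+(nK^2)^{-(2+4s)/(5+4s)}.$$

(iii) *For the close pair with $n^{-1/4}/16\le\Delta\le1/16$,*
$$R_n\asymp n^{-1/2}+(n/\Delta)^{-(2+4s)/(5+4s)}.$$

At $s=0$, random windows lower the required number of visits from $n^{1/2}$ to $n^{1/8}$. No schedule with at most $K$ visits and all gaps at least $c/K$ can reach the root-$n$ rate with $K$ of smaller order, since it has $J\le K^2/c$. Part (iii) shows that the condition on the gaps is needed, since three visits then suffice. At $s=1/4$, part (ii) gives the root-$n$ rate with $K=1$. For $s<1/4$, Theorem 1 excludes this rate whenever $J$ stays bounded.

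The limit theorems of [18] concern a fixed model, so a worst-case bound alone does not rule out their extension. Let $\mathcal A$ be the set of all pairs $(\lambda_0,\beta)$ with $\beta\in C^2[0,1]$, $\lambda_0>0$ and $\lambda_0,\partial_v\lambda_0,\partial_v^2\lambda_0$ continuous on $[0,1]^2$. With the corresponding supremum norms, $\mathcal A$ is an open subset of a Banach space. Its meagre subsets therefore have dense complements.

THEOREM 4. *Fix a schedule with $J<\infty$, estimators $\hat\Psi_n$ of $\mathrm{CV}(b)$, and numbers $b_n$ with $b_nn^{-5/12}\to\infty$. The set of models in $\mathcal A$ at which $b_n\{\hat\Psi_n-\mathrm{CV}(b)\}$ is bounded in probability is meagre. If the schedule has finite intensity, $5/12$ may be replaced by $2/5$.*

2.4. *Testing vaccine efficacy.* The estimation rates are also the separation rates for $H_{20}$.

COROLLARY 1. *In the settings of Theorems 2 and 3, let $r$ be the stated rate and let $\alpha\in(0,1)$. There is a constant $A=A(\alpha)$ such that the test rejecting when $d(\widehat{\mathrm{CV}})>Ar$ has level $\alpha$ over $\mathcal M_s$, and power at least $1-\alpha$ at every model in $\mathcal M_s$ with $d(\mathrm{CV})\ge2Ar$. No level $\alpha$ test has power above $\alpha+1/4$ against all monotone alternatives in $\mathcal M_s$ with $d(\mathrm{CV})\ge cr$.*

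Detecting some protection is easier. If $\mathrm{VE}\ge0$ on $[0,1]$, then

$$\log S_1(1)-\log S_0(1)\ge M^{-1}\int_0^1\mathrm{VE}(v)\,dv.$$

The final visit alone therefore detects an average efficacy of order $n^{-1/2}$. The loss arises in deciding how protection is distributed over marks.

**3. Application.** The size of the effect depends on incidence. The trial analyzed in [18] had six semiannual tests and 368 infections among 5403 participants. Taking $K=6$, $\Lambda=0.07$ and $\kappa=1$ in (2) and (3) gives $p_0-p_1\approx0.001$. This is roughly the spurious change in $\beta$ over the whole range of marks. It is negligible, and the example gives no reason to question that analysis.

With high incidence and few visits the effect is visible. For $\Lambda=3$, $K=2$ and $\kappa=1$, a constant efficacy of $0.50$ cannot be distinguished, at any sample size, from one that falls from $0.52$ to $0.47$.

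**4. Discussion.** Under its own smoothness assumptions, the root-$n$ theory of [18] does not extend to any fixed schedule with $J<\infty$. It can be recovered, as far as the rate is concerned, by letting $J$ grow like $n^{1/4}$ with a suitable schedule. It can also be recovered by randomizing one visit and assuming Hölder smoothness $1/4$ in time. The optimal schedules for small budgets concentrate on a short period, so they rely heavily on $\beta$ being constant in time.

The lower bounds persist if independent covariates with zero coefficients are added. The upper bounds are proved for two arms without further covariates, and they use knowledge of the schedule, $s$ and $M$. We have not derived limit distributions or rates for $\mathrm{VE}(v)$ at a point. Schedules with $J=\infty$, and schedules adapted to other subjects' outcomes, are not covered.

## APPENDIX

The first two lemmas give the lower bounds. Let $\varepsilon=1/m$ for an integer $m\ge1$, and let $A_j=((j-1)\varepsilon,j\varepsilon]$ for $j\le m$. For bounded $u(t,v)$ define the seminorm

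$$\|u\|_*^2=E\sum_{k=1}^N\frac1{G_k}\int_0^1\Big(\int_{U_{k-1}}^{U_k}u(t,v)\,dt\Big)^2dv.$$

LEMMA A.1. (i) *Suppose that $|u|\le y_j$ on $A_j\times[0,1]$ and $|\int_{A_j}u(t,v)\,dt|\le y_j\varepsilon^2$ for all $j$ and $v$. Then*
$$\|u\|_*^2\le16\varepsilon^2\sum_jy_j^2\{\mu(A_j)+\varepsilon\}.$$

(ii) *If $|u(t,v)|\le yI(t\in A)$ and $|A|\le\ell$, then $\|u\|_*^2\le y^2\min(\ell,J\ell^2)$.*

PROOF. The Cauchy–Schwarz inequality gives $\|u\|_*^2\le\iint u^2$. In (ii) this yields the bound $y^2\ell$. The bound $y^2J\ell^2$ holds because each inner integral is at most $y\ell$ in absolute value.

For (i), let $\bar u$ be the average of $u$ in $t$ over each cell $A_j$. Then $|\bar u|\le y_j\varepsilon$ on $A_j$, so $\|\bar u\|_*^2\le\varepsilon^3\sum y_j^2$. The function $H(t,v)=\int_0^t(u-\bar u)$ vanishes at all cell endpoints, including 0 and 1, and $|H|\le2y_j\varepsilon$ on $A_j$. Hence

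$$\|u-\bar u\|_*^2\le2\iint H(t,v)^2\,\mu(dt)\,dv\le8\varepsilon^2\sum_jy_j^2\mu(A_j).$$

Combining the two bounds proves (i). □

We now construct the perturbations. Fix a model $(\bar\lambda,\theta)$ in $\mathcal A$ whose baseline is a polynomial, and write $\bar S_z$ for its survival functions. Fix $q,g\in C^2[0,1]$ with

$$\int_0^1\bar\lambda(t,v)\theta(v)^zg(v)\,dv=0\qquad\text{for all }t\text{ and }z=0,1,\tag{8}$$

and put $\alpha_z=\int\theta^zq$. Let $\psi$ be smooth and 1-periodic, vanishing near the integers, with $\int_0^1\psi=0$ and $\int_0^1\psi^2=1$.

Given $\iota\ge J$, call $A_j$ *active* if $\mu(A_j)\le\iota\varepsilon$. Let the $\sigma_j$ be independent uniform signs on active cells and zero on the others, and write $\sigma(t)=\sigma_j$ for $t\in A_j$. For $0<\kappa\le1$ define

$$\lambda_\sigma=\bar\lambda+\sigma(t)y(t,v),\qquad y(t,v)=\kappa\{\psi'(t/\varepsilon)q(v)+\psi(t/\varepsilon)\bar\lambda(t,v)g(v)\}.\tag{9}$$

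With $\delta=\kappa^2\varepsilon$, define also

$$\lambda^*=\bar\lambda\,(1-\delta\alpha_0g),\qquad\theta^*=\theta\,\frac{1-\delta\alpha_1g}{1-\delta\alpha_0g}.\tag{10}$$

Let $\bar P$ be the law of the whole sample under $(\lambda_\sigma,\theta)$, averaged over $\sigma$. Let $P^*$ be its law under $(\lambda^*,\theta^*)$.

LEMMA A.2. *There are $\kappa_0,c_0>0$, depending only on $\bar\lambda,\theta,q,g,\psi$, such that the following holds. Suppose that $\kappa\le\kappa_0$, that the inactive cells have total length at most $\ell$, and that*

$$\Xi:=n^2\iota J\kappa^4\varepsilon^5+n\delta^2\min(\ell,J\ell^2)\le c_0.$$

*Then the total variation distance between $\bar P$ and $P^*$ is at most $1/4$.*

PROOF. For small $\kappa_0$, all hazards and densities below are bounded above and away from zero. Fix $z$.

*Step 1: the densities.* By (8), the survival function under (9) is $\bar S_z(t)e^{-\sigma(t)\xi(t)}$, where $\xi(t)=\alpha_z\kappa\varepsilon\psi(t/\varepsilon)$. It equals $\bar S_z$ at every cell endpoint. The joint density is $f^e+\sigma(t)f^o$, where on active cells

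$$f^e=\theta^z\bar S_z(\bar\lambda\cosh\xi-y\sinh\xi),\qquad f^o=\theta^z\bar S_z(y\cosh\xi-\bar\lambda\sinh\xi).$$

On inactive cells, $f^e=\theta^z\bar S_z\bar\lambda$ and $f^o=0$. The probability of $T\in A_j$ does not depend on $\sigma$, so $\int_{A_j}\int f^o\,dv\,dt=0$.

Again by (8), the survival function under (10) is $\bar S_z$. The corresponding density is $f^*=\theta^z\bar S_z\bar\lambda(1-\delta\alpha_zg)$.

Since $y=O(\kappa)$ and $\xi=O(\kappa\varepsilon)$, on active cells we have

$$f^o=\theta^z\bar S_zy+O(\kappa\varepsilon),$$

$$f^e-f^*=-\delta\alpha_z\theta^z\bar S_z\big\{(\psi^2-1)(t/\varepsilon)\,\bar\lambda g+(\psi\psi')(t/\varepsilon)\,q\big\}+O(\delta\varepsilon).$$

The periodic functions $\psi$, $\psi'$, $\psi^2-1$ and $\psi\psi'$ all have mean zero, and their coefficients are Lipschitz in $t$. On active cells, therefore, $f^o$ and $f^e-f^*$ satisfy the hypotheses of Lemma A.1(i) with $y_j=C\kappa$ and $y_j=C\delta$, respectively. On inactive cells, $|f^e-f^*|\le C\delta$.

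*Step 2: the average density is close to the alternative.* Let $P^e$ be the law of the sample when the two arms have the densities $f^e$. All models under consideration give $\{T>1\}$ the same probability, and $\int_{U_{k-1}}^{U_k}f^e\,dt\ge cG_k$. For one subject, the chi-square divergence of $P^*$ from $P^e$ is thus at most

$$C\|f^*-f^e\|_*^2\le C\{J\delta^2\varepsilon^2+\delta^2\min(\ell,J\ell^2)\}.$$

Since $J\le\iota$, we have $nJ\delta^2\varepsilon^2\le nJ\kappa^2\varepsilon^{5/2}\le\Xi^{1/2}$. For the whole sample it follows that

$$1+\chi^2(P^*,P^e)\le\exp\{C(\Xi^{1/2}+\Xi)\}.$$

*Step 3: the signs cannot be detected.* The likelihood ratio of one subject in arm $z$, under $\sigma$ relative to $P^e$, is $1+\sum_j\sigma_j\zeta_{zj}$. Here $\zeta_{zj}=0$ if $T>1$, and

$$\zeta_{zj}=\frac{\int_{(U_{k-1},U_k]\cap A_j}f^o(t,V)\,dt}{\int_{U_{k-1}}^{U_k}f^e(t,V)\,dt}\qquad\text{if }U_{k-1}<T\le U_k.$$

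These variables have mean zero under $P^e$. Let $\Gamma_z$ be their covariance matrix, with $j$ ranging over the active cells, and put $\Gamma=\Gamma_0+\Gamma_1$. Apply Lemma A.1(i) to $\sum_jx_jI(t\in A_j)f^o$. This gives, for every vector $\mathbf x$,

$$\mathbf x^T\Gamma\mathbf x\le\sum_jd_jx_j^2,\qquad d_j=C\kappa^2\varepsilon^2\{\mu(A_j)+\varepsilon\}.$$

Now $\max d_j\le C\kappa^2\varepsilon^3\iota$ and $\sum d_j\le C\kappa^2\varepsilon^2J$. Because $\Gamma$ is positive semidefinite,

$$|\Gamma\sigma|^2\le\|\Gamma\|_{\rm op}\,\sigma^T\Gamma\sigma\le C\kappa^4\varepsilon^5\iota J.$$

Let $\sigma'$ be an independent copy of $\sigma$. Each factor $1+\sigma^T\Gamma_z\sigma'$ is nonnegative, being the mean of a product of likelihood ratios. Hence

$$1+\chi^2(\bar P,P^e)=E\prod_z(1+\sigma^T\Gamma_z\sigma')^n\le Ee^{n\sigma^T\Gamma\sigma'}\le Ee^{n^2|\Gamma\sigma|^2/2}\le e^{C\Xi}.$$

Total variation is at most half the square root of the chi-square divergence. Steps 2 and 3 therefore prove the lemma for small $c_0$. □

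The next two lemmas give the upper bounds. All their statements are uniform over $\mathcal M_s$. Let $\mathcal F_z$ denote the data of arm $1-z$. Given $\mathcal F_z$, the pairs $(Y_{zi},V_{zi})$ are i.i.d.

LEMMA A.3. *Let $0<r\le C$. Suppose that, for both $z$, all Borel sets $B$ and all $v$,*

$$E\{Y_{z1}^2I(V_{z1}\in B)\}\le Cnr^2|B|,\tag{11}$$

$$E\{Y_{z1}I(V_{z1}\in B)\mid\mathcal F_z\}=\int_B\tilde\nu_z,\qquad E\{\tilde\nu_z(v)-\nu_z(v)\}^2\le Cr^2,\tag{12}$$

*for some $\mathcal F_z$-measurable function $\tilde\nu_z$. Then $E\sup_v|\widehat{\mathrm{CV}}(v)-\mathrm{CV}(v)|\le Cr$.*

PROOF. Put $D_{zj}=\int_{B_j}\nu_z$, $\theta_j=D_{1j}/D_{0j}$ and $e_{zj}=\{\hat D_z(B_j)-D_{zj}\}/h$. Then $D_{zj}\asymp h\asymp r$. Since $\theta_j$ is a weighted average of $\theta$ over $B_j$, we have $|\theta-\theta_j|\le Ch$ there. By (11) and (12), $Ee_{zj}^2\le Cr^2/h$.

The value $\hat\theta_j$ of $\hat\theta$ on $B_j$ satisfies

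$$\big|\hat\theta_j-\theta_j-(h/D_{0j})(e_{1j}-\theta_je_{0j})\big|\le C(e_{0j}^2+e_{1j}^2).$$

When both errors are below a small constant, the clipping is inactive and this is Taylor's formula. Otherwise it follows from the boundedness of $\hat\theta_j$. Integrated over all bins, the right side has mean at most $Cr^2/h\le Cr$. Incomplete bins at $a$ and $v$ contribute at most $Ch$.

It remains to bound $E\max_l|\sum_{j\le l}a_j\{\hat D_z(B_j)-D_{zj}\}|$ for bounded deterministic $a_j$. The conditional mean of each partial sum given $\mathcal F_z$ is at most $C\int|\tilde\nu_z-\nu_z|$ in absolute value, and this has mean at most $Cr$. For the centered part, condition on $\mathcal F_z$, symmetrize, order the subjects by their marks and apply Doob's $L^2$ inequality to the random signs. The resulting bound is $C(n^{-1}EY_{z1}^2)^{1/2}\le Cr$. □

LEMMA A.4. *Conditions (11) and (12) hold in each of the following cases.*

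(i) *Windows, with $\varepsilon^{1-s}\le\eta/5$ and*
$$r^2=\frac{\Delta}{nK\eta^2}+\frac{\Delta^2\eta}{n^2K\varepsilon^3}+\varepsilon^{2+4s}.$$

(ii) *The close pair, with $n^{-1/4}/16\le\Delta\le1/16$, $\varepsilon=(n/\Delta)^{-2/(5+4s)}/20$ and $r=n^{-1/2}+\varepsilon^{1+2s}$.*

(iii) *The grid, with $r=n^{-1/2}+K^{-1-s}$.*

PROOF. Write $S=S_{1-z}$, $\hat S=\hat S_{1-z}$ and $f=f_z(\cdot,v)$. Both $f$ and $S'$ are uniformly bounded and uniformly Hölder of order $s$.

*The mean in cases (i) and (ii).* By (6), $E\hat S=Q_\varepsilon*S$ near the support of $w$. Also $-\int\Phi'(t)I(T\le t)\,dt=\Phi(T)$ for $\Phi=w\hat S$ extended by zero. So the identity in (12) holds with $\tilde\nu_z(v)=\int w\hat Sf$.

The symmetry of $L$ gives

$$\int wf\,(S-Q_\varepsilon*S)=\int\{wf-L_\varepsilon*(wf)\}\{S-L_\varepsilon*S\}.$$

The first factor on the right has $L^1$ norm at most $C(\varepsilon^s+\varepsilon/\eta)\le C\varepsilon^s$. On its support, the second factor is $O(\varepsilon^{1+s})$. Thus the bias of $\tilde\nu_z(v)$ is $O(\varepsilon^{1+2s})$, and

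$$\operatorname{Var}\tilde\nu_z(v)\le n^{-1}EX(\phi_v)^2,\qquad\phi_v=Q_\varepsilon*(wf).\tag{13}$$

*Second moments in case (i).* Split $X=X_1+X_2$ according to the two terms in (4). Then $|X_1(\phi)|\le\|\phi\|_1$, and $X_1(\phi)=0$ if $\phi$ integrates to zero over every window. At most one summand of $X_2$ is nonzero. Since $G_k\le2\Delta$ for $k\le K$, and $U_k$ has density $1/\eta$,

$$E\{X_2(\phi)^2I(V\in B)\}\le C|B|\Delta\eta\|\phi\|_2^2.\tag{14}$$

We have $\|w\|_2^2\le C/(K\eta)$ and $\|w'\|_2^2\le C/(K\eta^3)$. Hence $EX(\phi_v)^2\le C(1+\Delta/K)\le C$. Since $K\eta^2\le\Delta$, we have $r^2\ge1/n$, and (12) follows from (13).

The function $Q_\varepsilon'(t-\cdot)$ integrates to zero over every window. On the support of $w$, (14) therefore gives

$$E\hat S(t)^2\le C\Big(1+\frac{\Delta\eta}{n\varepsilon}\Big),\qquad E\hat S'(t)^2\le C\Big(1+\frac{\Delta\eta}{n\varepsilon^3}\Big).$$

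The function $(w\hat S)'$ also integrates to zero over every window. Apply (14) conditionally on $\mathcal F_z$ and use $\varepsilon\le\eta\le1$ to obtain

$$E\{Y_{z1}^2I(V_{z1}\in B)\}\le C|B|\Delta\eta\,E\|(w\hat S)'\|_2^2\le C|B|\Big(\frac\Delta{K\eta^2}+\frac{\Delta^2\eta}{nK\varepsilon^3}\Big).$$

This is (11).

*Second moments in case (ii).* From (5),

$$E\{X(\phi)^2I(V\in B)\}\le C|B|\big(\|R\phi\|_2^2+\Delta\|\phi\|_2^2\big).\tag{15}$$

The averaging operator $R$ satisfies

$$\|R\phi\|_2\le\|\phi\|_2,\qquad\|R\phi\|_2\le\Delta^{-1/2}\|\phi\|_1,\qquad\|R\Phi'\|_2\le2\Delta^{-1}\|\Phi\|_2.$$

The first inequality gives $EX(\phi_v)^2\le C$, which proves (12).

The assumptions imply $\Delta^{-3}\le Cn$ and $\varepsilon\le(n/\Delta)^{-1/3}\le C\Delta^{5/3}$. In particular, $\varepsilon^2\le C\Delta^3$. Put $\mathcal E=\hat S-Q_\varepsilon*S$. The second and third inequalities for $R$ give, on the support of $w$,

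$$E\mathcal E(t)^2\le\frac Cn\Big(\frac1\Delta+\frac\Delta\varepsilon\Big),\qquad E\mathcal E'(t)^2\le\frac Cn\Big(\frac1{\Delta^2\varepsilon}+\frac\Delta{\varepsilon^3}\Big)\le\frac{C\Delta}{n\varepsilon^3}.$$

Write $w\hat S=w\,(Q_\varepsilon*S)+w\mathcal E$. The first summand has bounded derivative. Apply (15) conditionally, using the third inequality for the second summand. Then

$$E\{Y_{z1}^2I(V_{z1}\in B)\}\le C|B|\Big\{1+\frac1n\Big(\frac1{\Delta^3}+\frac1{\Delta\varepsilon}+\frac{\Delta^2}{\varepsilon^3}\Big)\Big\}\le C|B|\Big(1+\frac{\Delta^2}{n\varepsilon^3}\Big).$$

Since $\Delta^2/(n^2\varepsilon^3)\asymp\varepsilon^{2+4s}$, this is (11).

*Case (iii).* Here $0\le Y_{z1}\le1$, which gives (11). The function

$$\tilde\nu_z(v)=\sum_k\tfrac12\{\hat S(U_{k-1})+\hat S(U_k)\}\int_{U_{k-1}}^{U_k}f$$

has variance $O(1/n)$. On the $k$th interval, $S-\frac12\{S(U_{k-1})+S(U_k)\}$ is $O(1/K)$ and has integral $O(K^{-2-s})$. Also $f-f(U_k)=O(K^{-s})$ there. Each interval thus contributes $O(K^{-2-s})$ to the bias, and (12) follows. □

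The two bounds are matched by one equation. For $J\ge1$, let $x=x(J)$ and $\ell=\ell(J)$ solve

$$\ell=(nJ)^2x^{5+4s},\qquad nx^{2+4s}\min(\ell,J\ell^2)=1.\tag{16}$$

After substituting for $\ell$, the left side of the second equation is the minimum of two increasing powers of $x$. Hence

$$x=\max\{(n^3J^2)^{-1/(7+8s)},\ (nJ)^{-5/(12+12s)}\}\le1,\qquad\rho_n(J)\asymp n^{-1/2}+x^{1+2s}.$$

Put $J_*=n^{(1-4s)/(4+8s)}$. Evaluating (16) at $\ell=1$ shows that $\ell\le1$ exactly when $J\le J_*$. It also shows that $x^{1+2s}\ge n^{-1/2}$ for $J\le J_*$, and $x^{1+2s}\le n^{-1/2}$ for $J\ge J_*$.

PROOF OF THEOREM 1. Take $\bar\lambda\equiv1$, $\theta\equiv1/2$, $q\equiv1$ and $g(v)=v-1/2$. Then (8) holds, $\alpha_0=1$ and $\alpha_1=1/2$.

Suppose first that $J\le J_*$. With $x$ and $\ell$ from (16), put

$$m=\lceil1/x\rceil,\qquad\iota=2J/\ell,\qquad\kappa=\kappa_1\varepsilon^s,$$

where $\kappa_1$ is a small constant. Then $x/2\le\varepsilon\le x$. Since $\mu([0,1])\le2J$, the inactive cells have total length at most $\ell$. By (16), $\Xi\le3\kappa_1^4$, so Lemma A.2 applies.

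Every $(\lambda_\sigma,\theta)$ satisfies $H_{20}$. For small $\kappa_1$ it also lies in $\mathcal M_s$, because $\psi$ vanishes near the cell endpoints and

$$|\lambda_\sigma(t,v)-\lambda_\sigma(t',v)|\le C\kappa\min(1,|t-t'|/\varepsilon)\le C\kappa_1|t-t'|^s.$$

The model $(\lambda^*,\theta^*)$ lies in $\mathcal M_s$ and is constant in time. It satisfies

$$(\theta^*)'=\frac{\delta}{4(1-\delta g)^2}\ge\frac\delta9.$$

Its efficacy is thus strictly decreasing, and $d(\mathrm{CV}^*)\ge\delta(b-a)^2/72\ge cx^{1+2s}\ge c\rho_n(J)$.

A level $\alpha$ test rejects with probability at most $\alpha$ under $\bar P$, and hence at most $\alpha+1/4$ under $P^*$. For estimation, put $D=\sup_v|\mathrm{CV}^*-\mathrm{CV}|$, so that $D\ge d(\mathrm{CV}^*)/2$. No estimate is at distance less than $D/2$ from both functions. The two probabilities of an error of at least $D/2$ therefore sum to at least $3/4$, and $R_n\ge3D/16$.

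The term $n^{-1/2}$ holds for every schedule, and it covers the case $J>J_*$. To obtain it, compare $\lambda_0\equiv1$, $\theta\equiv1/2$ with $\lambda_0\equiv1$, $\theta^*=(1+c_1n^{-1/2}g)/2$. The survival functions agree. Even with exact times, the chi-square divergence for one subject is at most $c_1^2/n$. For small $c_1$ the total variation distance between the samples is at most $1/4$, and the preceding argument applies.

Finally, suppose that the intensity is at most $\iota$. Then all cells are active, and we may take $\ell=0$. With $m=\lceil(n\iota)^{2/(5+4s)}\rceil$ and $\kappa=\kappa_1\varepsilon^s$ we get $\Xi\le\kappa_1^4$ and $\delta\asymp(n\iota)^{-(2+4s)/(5+4s)}$. The same argument proves the last assertion. □

PROOF OF THEOREM 2. The lower bound follows from Theorem 1, since $\rho_n$ is decreasing in $J$.

For the upper bound, put $J_1=\min(J_0/8,J_*)\ge1$, and let $x$ and $\ell\le1$ solve (16) with $J=J_1$. Then $x^{1+2s}\le C\rho_n(J_0)$. Choose

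$$K=\max\{1,\lfloor(J_1\ell)^{1/2}\rfloor\},\qquad\Delta=\frac K{2J_1},\qquad\eta=\frac\ell{16K}.$$

Since $K^2\le J_1$ and $J_1\ell\le4K^2$, we have $(K+1)\Delta\le1$ and $\eta\le\Delta/2$. This is therefore a window schedule, and $J\le4K/\Delta=8J_1\le J_0$.

Because $K^2\asymp\max(1,J_1\ell)$, equation (16) gives

$$\frac{K\eta^2}\Delta\asymp J_1\eta^2\asymp\min(\ell,J_1\ell^2)=\frac1{nx^{2+4s}}.$$

It follows that

$$\eta\asymp(nJ_1)^{-1/2}x^{-1-2s}=x^{1/4-s}\ell^{-1/4}\ge x^{1-s}.$$

So $\varepsilon=c_2x$ satisfies $\varepsilon^{1-s}\le\eta/5$ for a small constant $c_2$. The first and third terms of $r^2$ in Lemma A.4(i) are of order $x^{2+4s}$. The second is of order $\ell/\{(nJ_1)^2x^3\}=x^{2+4s}$. Lemma A.3 now gives the upper bound.

Finally, $\rho_n(J_*)\le3n^{-1/2}$, while the middle term of $\rho_n(J_0)$ equals $n^{-1/2}(J_*/J_0)^{(2+4s)/(7+8s)}$. This proves the last assertion. □

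PROOF OF THEOREM 3. (i) The upper bound follows from Lemmas A.3 and A.4(iii). For the lower bound, use (2) and (3) with $\Lambda=1$ and $\kappa=K^{-s}/2$. Both models belong to $\mathcal M_s$; the Hölder constant in (2) is at most $\kappa(\pi K)^s\le2$. They give the same law to the data. Since $\omega\ge2\pi$, we have $p_0-p_1\ge0.4\kappa/\omega$. The hazard ratio in (3) thus has derivative at least $cK^{-1-s}$, and $d(\mathrm{CV}^*)\ge cK^{-1-s}$. Theorem 1 supplies the term $n^{-1/2}$.

(ii) The gaps are at least $\Delta/2$ and the visits have total density at most $1/\eta$. The intensity is therefore at most $CK^2$, and Theorem 1 gives the lower bound. For the upper bound take $\varepsilon=c_3(nK^2)^{-2/(5+4s)}$. Since $2(1-s)/(5+4s)\ge1/4$ and $n\ge K^2$,

$$\varepsilon^{1-s}\le c_3^{1-s}/K\le\eta/5$$

for small $c_3$. Lemma A.4(i) then holds with $r\asymp n^{-1/2}+\varepsilon^{1+2s}$, and Lemma A.3 applies.

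(iii) Use Theorem 1 with $\iota=6/\Delta$ for the lower bound, and Lemmas A.3 and A.4(ii) for the upper bound. □

PROOF OF THEOREM 4. For an integer $l\ge1$, let $E_l$ be the set of models in $\mathcal A$ such that

$$P\{b_n|\hat\Psi_n-\mathrm{CV}(b)|>l\}\le1/10\qquad\text{for all }n.$$

Every model at which the sequence is bounded in probability lies in some $E_l$. For fixed $n$, the law of the sample is continuous on $\mathcal A$ in total variation, and $\mathrm{CV}(b)$ is continuous. So $E_l$ is closed in $\mathcal A$, and it suffices to show that it has no interior point.

Suppose that it has one. Polynomial baselines are dense, so some interior point $(\bar\lambda,\log\theta)$ has $\bar\lambda$ polynomial and $\theta\not\equiv1$. Take $q=\theta-1$, so that $\alpha_1-\alpha_0=\int(\theta-1)^2>0$.

Choose $g\in C^2[0,1]$ orthogonal to $v^j\theta(v)^z$ for $z=0,1$ and all $j$ up to the degree of $\bar\lambda$, and with $\int_a^b\theta g\ne0$. Such a $g$ exists. Otherwise $\theta I_{[a,b]}$ would agree almost everywhere with a linear combination of these finitely many continuous functions, which is impossible because $0<a<b<1$. This $g$ satisfies (8).

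Apply (9) and (10) with a fixed small $\kappa$ and

$$m=\lceil(nJ)^{5/12}\rceil,\qquad\ell=(nJ)^{-1/12},\qquad\iota=2J/\ell.$$

Then $\Xi\le3\kappa^4$. All the perturbed models are within $C\kappa$ of $(\bar\lambda,\log\theta)$ in the norm of $\mathcal A$, uniformly in $n$. For small $\kappa$ they therefore lie in $E_l$, and Lemma A.2 applies. Moreover,

$$\mathrm{CV}^*(b)-\mathrm{CV}(b)=\delta(\alpha_1-\alpha_0)\int_a^b\theta g+O(\delta^2),\qquad\delta\asymp n^{-5/12}.$$

For large $n$, the events $\{b_n|\hat\Psi_n-\mathrm{CV}(b)|\le l\}$ and $\{b_n|\hat\Psi_n-\mathrm{CV}^*(b)|\le l\}$ are disjoint. They have probability at least $9/10$ under $\bar P$ and $P^*$, respectively. This contradicts Lemma A.2.

If the intensity is at most $\iota<\infty$, use instead $m=\lceil(n\iota)^{2/5}\rceil$ and $\ell=0$, for which $\delta\asymp n^{-2/5}$. □

PROOF OF COROLLARY 1. We have $|d(\widehat{\mathrm{CV}})-d(\mathrm{CV})|\le2\sup_v|\widehat{\mathrm{CV}}-\mathrm{CV}|$, and $d(\mathrm{CV})=0$ under $H_{20}$. Markov's inequality and the risk bounds give the level and the power. The negative assertion follows from Theorem 1 and, for the grid, from the pair of models in the proof of Theorem 3(i). □
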